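# Sharp Inverse Stability of Tropical Sufficient Statistics for Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far apart two barcodes can be when their tropical sufficient statistics nearly agree. The bottleneck distance is at most an absolute constant times the $\ell^3$ distance between the statistics, whatever the number of bars. The same therefore holds for the Euclidean distance. The exponent 3 is the exact threshold: for barcodes with at most $n$ bars and $q\ge3$, the best constant for the $\ell^q$ distance has order $n^{2/3-2/q}$. In particular, an error of $\varepsilon$ in each coordinate can conceal a bottleneck error of order $n^{2/3}\varepsilon$, and no more. We also find the corresponding power of $n$ for every Wasserstein $p$-distance, with a change of regime at $p=3$.

## 1. Introduction

In this paper, we study how accurately a barcode is determined by approximate values of its tropical coordinates. Building on Carlsson and Kališnik (2016) and Kališnik (2019), Monod et al. (2019) showed that $n(n+3)/2$ max-plus polynomials separate barcodes with at most $n$ bars, and hence form a sufficient statistic; see also Kubo (2019). Sufficiency concerns exact equality of coordinates. A data analysis, however, compares coordinates through a norm and treats nearby vectors as similar barcodes. This leads to our question: *for which norms does this remain justified as the number of bars grows?*

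The closest result is due to Kubo (2026), who treats the analogous coordinates for $n$ points in $\mathbb R^r$. He proves that they are bi-Lipschitz from the Wasserstein 2-distance to the Euclidean distance, using the theory of max filters (Cahill et al., 2022; Balan and Tsoukanis, 2023). His lower constant $c_{n,r}$ is explicit for $r=1$. For $r\ge2$, which includes barcodes, it comes from a compactness argument, and its dependence on $n$ is left open. Quantitative bounds are known for other invariant embeddings, such as sorted projections (Dym et al., 2025), but they do not cover these coordinates.

Our main result answers the question for the bottleneck distance and every $\ell^q$ norm, up to absolute constants. As a by-product, $c_{n,2}$ is at least a constant times $n^{-1/2}$.

Several tools are borrowed. The generating function of Section 2.2 and its duality with the coordinates appear in Kubo (2026), and Example 2 is a standard box spline identity (de Boor et al., 1993). The use of flows to produce bounded matchings follows Laczkovich (1992) and Sodin and Tsirelson (2010). Treating signed points as singularities of a sphere-valued map goes back to Brezis et al. (1986). The feature specific to our setting is that tropical polynomials have integer slopes, and this is what produces the exponent 3.

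Section 2 recalls the coordinates and attaches a potential to a pair of barcodes. Section 3 states the main results and proves the upper bounds. Section 4 constructs extremal barcodes and gives an application to noisy coordinates. Section 5 discusses what remains open.

## 2. Barcodes and tropical coordinates

In this section, we fix notation and express differences of coordinates through a function on the plane. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions.

### 2.1 The coordinates

**Barcode space.** A bar with birth $x\ge0$, death $y$ and length $d=y-x>0$ is identified with the point $(x,y)$. Fix $m>0$. As in Monod et al. (2019), $\mathcal B^m_{\le n}$ consists of the barcodes with at most $n$ bars, each satisfying $x\le md$.

In a partial matching of two barcodes, a matched pair costs its $\ell^\infty$ distance and an unmatched bar costs half its length. The Wasserstein distance $d_p$ is the least $\ell^p$ norm of these costs, and $d_\infty$ is the bottleneck distance.

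**Tropical coordinates.** For any multiset $P$ of $n$ points $(x_k,y_k)\in\mathbb R^2$ and integers $i,j\ge0$ with $i+j\le n$, set
$$
E_{ij}(P)=\max\Big\{\sum_{k\in I}(y_k-x_k)+\sum_{k\in I'}y_k\ :\ I\cap I'=\emptyset,\ |I|=i,\ |I'|=j\Big\}.
$$
Let $T(P)=(E_{ij}(P))_{0<i+j\le n}$. The sufficient statistic $T(\mathscr B)$ of a barcode $\mathscr B\in\mathcal B^m_{\le n}$ is obtained by padding $\mathscr B$ to $n$ points with copies of $(0,0)$.

For two multisets of equal size, let $W_p(P,Q)$ be the least $\ell^p$ norm of the Euclidean displacements in a bijection. The distance $d_p$ between two barcodes is at most $W_p$ between their padded versions.

### 2.2 The potential of a pair of barcodes

Write $z=(u,v)$ and $\Lambda(z)=\max\{0,u-v,-v\}=\max\{0,u,v\}-v$. Expanding a sum of maxima gives
$$
F_P(z):=\sum_{a\in P}\Lambda(z-a)=\max_{i,j}\{E_{ij}(P)+i(u-v)-jv\}.\tag{1}
$$
Let $\mu_P$ and $\mu_Q$ be the counting measures of two $n$-point multisets, and put
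$$
\mu=\mu_P-\mu_Q,\qquad \Delta_{ij}=E_{ij}(P)-E_{ij}(Q),\qquad G=F_P-F_Q=\Lambda*\mu .
$$
We call $G$ the *potential* of $\mu$.

**Lemma 1.** *We have $\|G\|_\infty=\|\Delta\|_\infty$, and $\partial_u\partial_v(\partial_u+\partial_v)\Lambda=-\delta_0$ as distributions.*

*Proof.* Formula (1) gives $\|G\|_\infty\le\|\Delta\|_\infty$. The number $E_{ij}(P)$ is the value of a transportation problem, whose linear relaxation has an integral optimum. Dualizing the two cardinality constraints gives
$$
E_{ij}(P)=\min_z\{F_P(z)-i(u-v)+jv\},
$$
and the reverse inequality follows. Finally, $(\partial_u+\partial_v)\Lambda=-\mathbf 1_{\{u<0,\,v<0\}}$. ∎

**Example 2 (hexagons).** Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$. For $s_1,s_2,s_3\ge0$, let
$$
\beta=(\delta_0-\delta_{s_1e_1})*(\delta_0-\delta_{s_2e_2})*(\delta_0-\delta_{s_3e_3}).
$$
By Lemma 1,
$$
(\Lambda*\beta)(z)=-\big|\{s\in[0,s_3]:z-se_3\in[0,s_1]\times[0,s_2]\}\big|.
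$$
This function is bounded by $\min_i s_i$ in absolute value and vanishes outside the hexagon $\sum_i[0,s_i]e_i$.

When all $s_i$ equal $r$, the measure $\beta$ has three positive and three negative atoms. Its potential is $-rH_r$, where $H_r$ is the piecewise linear hat function of height 1. The translates of $H_r$ by $r\mathbb Z^2$ sum to 1, and at most three of them are nonzero at any point. Since $H_r$ is centrally symmetric and $rH_r*\mu=-G*\beta$, every translate $H$ of $H_r$ satisfies
$$
\Big|\int H\,d\mu\Big|\le 6\|G\|_\infty/r.\tag{2}
$$
For instance, $r=1$ and a translation give the barcodes $\{[0,4],[2,5],[1,6]\}$ and $\{[1,4],[0,5],[2,6]\}$. Their coordinates agree except for $E_{11}$, which equals 10 and 11, respectively.

## 3. Inverse stability

In this section, we state our main results and prove their upper bounds. For $1\le p,q\le\infty$, let $\kappa_{p,q}(n)$ be the least constant such that
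$$
d_p(\mathscr B,\mathscr B')\le\kappa_{p,q}(n)\,\|T(\mathscr B)-T(\mathscr B')\|_q\qquad\text{for all }\mathscr B,\mathscr B'\in\mathcal B^m_{\le n}.
$$

**Theorem 3.** *Any two $n$-point multisets in the plane satisfy*
$$
W_\infty(P,Q)\lesssim\|T(P)-T(Q)\|_3 .\tag{3}
$$
*Moreover, for all $n\ge1$ and $m>0$,*
$$
\kappa_{\infty,q}(n)\asymp\begin{cases}1,&1\le q\le3,\\ n^{2/3-2/q},&3\le q\le\infty.\end{cases}
$$

**Theorem 4.** *Let $\alpha(p)=\max\{\frac23,\frac12+\frac1{2p}\}$. If $p=1$ or $3\le p\le\infty$, then $\kappa_{p,\infty}(n)\asymp n^{\alpha(p)}$. If $1<p<3$, then*
$$
\frac{n^{\alpha(p)}}{\log(n+1)}\lesssim\kappa_{p,\infty}(n)\lesssim n^{\alpha(p)}.
$$

All distances involved scale linearly under dilations, so we assume throughout this section that $\|G\|_\infty=\|\Delta\|_\infty\le1$. Let $S$ be the set of points occurring in $P$ or $Q$, and let $\rho(z)=\operatorname{dist}(z,S)$.

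### 3.1 A phase on the complement of the bars

**Local form of the potential.** The function $\Lambda(z-a)$ is affine off three rays issuing from $a$. Let $D$ be an open disc disjoint from $S$. A ray that meets $D$ crosses it along a full chord. Subtracting one hinge function for each such chord leaves an affine function with integer gradient. Hence
$$
F_P=f_P(u)+g_P(v)+h_P(u-v)\quad\text{on }D,
$$
where $f_P,g_P,h_P$ are convex and piecewise linear with integer slopes. Do the same for $Q$, and write $f=f_P-f_Q$, $g=g_P-g_Q$ and $h=h_P-h_Q$. Since $h''(u-v)=-\partial_u\partial_vG$, the function $h'$ is determined up to an additive integer.

**The phase.** Fix a smooth radial probability density $\eta$ supported in the disc of radius $1/2$. Let $\varphi$ be the density of $u-v$ under $\eta$, so that $\varphi$ is supported in $[-1,1]$. For $0<t<\rho(z)$, define
$$
\theta(z,t)=\int h'(u-v+ts)\,\varphi(s)\,ds .
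$$
This is a well-defined smooth function with values in $\mathbb R/\mathbb Z$, and each local choice of $h$ gives a real lift. Differences $\theta(z,t)-\theta(z,t')$ are well-defined real numbers.

Each first derivative of $\theta$ has the form $\int(\partial_u\partial_vG)(z+t\zeta)\,\xi(\zeta)\,d\zeta$, where $\xi$ is $\pm\eta$ or $(\zeta_2-\zeta_1)\eta$. Two integrations by parts give
$$
|\nabla_{z,t}\theta(z,t)|\lesssim t^{-4}\int_{B(z,t/2)}|G|\lesssim t^{-2}.\tag{4}
$$
We abbreviate $\theta(z)=\theta(z,\rho(z)/10)$.

**Localizing the coordinates.** Let $R_{ij}(P)$ be the convex region where the $(i,j)$ term attains the maximum in (1). It is nonempty by the proof of Lemma 1. From (1),
$$
G\le\Delta_{ij}\ \text{ on }R_{ij}(P),\qquad G\ge\Delta_{ij}\ \text{ on }R_{ij}(Q).\tag{5}
$$
Define a measure $\lambda$ by placing mass $|\Delta_{ij}|^3$ at one point of each of these two regions, for every $(i,j)$. Its total mass is $2\|\Delta\|_3^3$.

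The next lemma is the main step. Where the phase is far from the integers, integer slopes force the regions to be small, so any variation of the phase is recorded by many coordinates.

**Lemma 5.** *There is an absolute constant $\rho_0\ge20$ with the following property. If $\rho(z)\ge\rho_0$ and $\operatorname{dist}(\theta(z),\mathbb Z)\ge1/4$, then at $t=\rho(z)/10$,*
$$
|\nabla_{z,t}\theta(z,t)|\lesssim\rho(z)^{-4}\,\lambda\big(B(z,\rho(z)/2)\big).
$$

*Proof.* Work in the disc $D=B(z,\rho(z))$, and let $\Sigma=z+[-t,t]^2$ and $X=\int_\Sigma|G|$. By (4), it suffices to prove that $X\lesssim\lambda(B(z,\rho(z)/2))$.

For $|w-u|\le2t$, put $\bar G(w)=\int G(w,v-ts)\varphi(s)\,ds$. Then $|\bar G|\le1$ and
$$
\bar G'(w)=f'(w)+\theta((w,v),t).
$$
By (4), the last term is within $1/8$ of $\theta(z)$ if $\rho_0$ is large. As $f'$ is integer-valued, $|\bar G'|\ge1/8$, and $\bar G'$ has the sign of $f'+\theta(z)$.

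Let $I\subset[u-2t,u+2t]$ be an open interval without breakpoints of $f_P$. On $I$ the function $f'$ is monotone, so $\bar G'$ changes sign at most once. Thus $\bar G$ is monotone on one half of $I$, with $|\bar G'|\ge1/8$ there. It follows that
$$
|I|\le32,\qquad |I|^2\le128\int_I|\bar G|.\tag{6}
$$
The breakpoints of $f_P$ cut $[u-t,u+t]$ into intervals, say of lengths $a_k$. By (6), $\sum a_k^2\lesssim X/t$. The Cauchy–Schwarz inequality then gives
$$
\sum_k a_k^{3/2}\le\Big(2t\sum_k a_k^2\Big)^{1/2}\lesssim X^{1/2}.
$$

The same argument applies to $w\mapsto\int G(u+ts,w)\varphi(s)\,ds$, whose derivative is $g'(w)-\theta((u,w),t)$. So the lengths $b_l$ cut from $[v-t,v+t]$ by the breakpoints of $g_P$ satisfy $\sum b_l^{3/2}\lesssim X^{1/2}$.

Let $\sum'$ run over the regions $R_{ij}(P)$ that meet $\Sigma$ in positive area. Inside $D$, the interior of such a region avoids the vertical and horizontal lines given by the breakpoints of $f_P$ and $g_P$, because $F_P$ is affine on it. Its intersection with $\Sigma$ therefore lies in one of the $a_k\times b_l$ rectangles. The regions have disjoint interiors, so
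$$
{\sum}'\,|R_{ij}(P)\cap\Sigma|^{3/2}\le\sum_{k,l}(a_kb_l)^{3/2}\lesssim X.
$$

If $t>32$, the first bound in (6) provides such a line within distance $t$ outside each side of $\Sigma$. All these regions then lie in $z+[-2t,2t]^2\subset B(z,\rho(z)/2)$. By (5) and Hölder's inequality,
$$
\int_\Sigma G_+\le{\sum}'\,|\Delta_{ij}|\,|R_{ij}(P)\cap\Sigma|\lesssim\lambda\big(B(z,\rho(z)/2)\big)^{1/3}X^{2/3}.
$$
Exchanging $P$ and $Q$ gives the same bound for $G_-$. Adding the two bounds proves the required estimate for $X$. ∎

### 3.2 From the phase to a flow

For $a\in S$, let $V_a$ be the Voronoi cell of $a$. Define $\tilde\mu_P(\{a\})=\int_{V_a}\mu_P*\eta$, and define $\tilde\mu_Q$ and $\tilde\mu$ in the same way. This operation moves mass between points of $S$ at distance at most 1.

**Proposition 6.** *There are absolute constants $K,\ell_0>0$ and an antisymmetric function $J:S\times S\to\mathbb R$ such that:*

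1. *$\sum_bJ(a,b)=\tilde\mu(\{a\})$ for every $a$;*
2. *$\sum_b|J(a,b)|\le K$ for every $a$;*
3. *$\sum_{a,b}|J(a,b)|\,|a-b|\lesssim n$;*
4. *$\sum_{|a-b|>\ell_0}|J(a,b)|\,|a-b|^3\lesssim\|\Delta\|_3^3$.*

*Proof.* Consider the smooth 1-form $\omega_0=\partial_u\partial_v(G*\eta)\,(dv-du)$. It satisfies $|\omega_0|\lesssim1$, and Lemma 1 gives $d\omega_0=-(\mu*\eta)\,du\wedge dv$. Where $\rho>1$, it equals $d\theta(\cdot,1)$.

We modify $\omega_0$ by an exact form. Fix a smooth 1-periodic function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(s)=s$ for $|s|\le1/4$. Fix also a smooth function $\chi$ that equals 0 on $[0,10]$ and 1 on $[20,\infty)$. Put
$$
\Phi(z)=\chi(\rho(z))\,\big[\theta(z)-\theta(z,1)-\sigma(\theta(z))\big],\qquad\omega=\omega_0+d\Phi,
$$
with $\Phi=0$ where $\rho\le10$. The function $\Phi$ is real-valued, continuous on the plane, and smooth on each Voronoi cell. Where $\rho\ge20$, we have $\omega=(1-\sigma'(\theta))\,d\theta$, which vanishes when $\theta(z)$ is within $1/4$ of an integer. Therefore (4) and Lemma 5 give
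$$
|\omega(z)|\lesssim(1+\rho(z))^{-2}\quad\text{for all }z,\tag{7}
$$
$$
|\omega(z)|\lesssim\rho(z)^{-4}\lambda\big(B(z,\rho(z)/2)\big)\quad\text{if }\rho(z)\ge\rho_0.\tag{8}
$$

If $V_a$ and $V_b$ share an edge, orient it with $V_a$ on the left and set $J(a,b)=-\int_{V_a\cap V_b}\omega$. Otherwise set $J(a,b)=0$. Property 1 is Stokes' theorem. By (7), unbounded cells have no contribution from infinity.

Since $V_a$ is convex, $\partial V_a\cap B(a,R)$ has length at most $2\pi R$. Summing (7) over dyadic annuli about $a$ gives property 2.

On the edge $V_a\cap V_b$ we have $\rho^2=|a-b|^2/4+s^2$, where $s$ is a suitable arclength parameter. So (7) gives $|J(a,b)|\lesssim1/|a-b|$. By planarity there are at most $3|S|\le6n$ edges, which proves property 3.

For property 4, take $\ell_0=2\rho_0$. Since $|a-b|\le2\rho$ on $V_a\cap V_b$, estimate (8) bounds the sum by a constant times
$$
\int\Big(\sum_{a\ne b}|a-b|\int_{Z_{ab}(w)}\rho^{-2}\,ds\Big)\,d\lambda(w),
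$$
where $Z_{ab}(w)=\{z\in V_a\cap V_b:|z-w|<\rho(z)/2\}$.

Fix $w$. On $Z_{ab}(w)$ we have $\frac23\rho(w)\le\rho\le2\rho(w)$. The segments from $a$ to $Z_{ab}(w)$ sweep out a set of area $|a-b|\,|Z_{ab}(w)|/4$. These sets are disjoint up to null sets, and all lie in $B(w,3\rho(w))$. The expression in parentheses is thus bounded by an absolute constant, and property 4 follows. ∎

### 3.3 From the flow to matchings

*Proof of the upper bounds in Theorem 3.* Scale so that $\|\Delta\|_3\le1$. By property 4, there is an absolute constant $r\ge102$ such that $\sum_{|a-b|>r}|J(a,b)|\le1/2$. Write $U^r$ for the set of points within distance $r$ of some point of $U$.

We first show that every set $U$ satisfies
$$
\mu_P(U)\le6\mu_Q(U^r),\qquad\mu_Q(U)\le6\mu_P(U^r).\tag{9}
$$
Take the lattice translates $H$ of $H_{36}$ that are at least $1/3$ at some point of $P\cap U$. Their sum is at least $1/3$ on $P\cap U$, is at most 1 everywhere, and vanishes outside $U^r$. Each of them has $\int H\,d\mu_P\ge1/3$, so (2) gives $\int H\,d\mu_Q\ge\frac12\int H\,d\mu_P$. Summing proves the first inequality, and the second is symmetric.

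Let $N$ be an even integer with $N/2-2\ge19(K+1)$, and suppose that $W_\infty(P,Q)>Nr$. By Hall's theorem, there is a nonempty set $U_0\subset S$ such that the sets $U_i=U_0^{\,ir}$ satisfy $\mu_P(U_0)\ge\mu_Q(U_N)+1$.

Let $P_l$ and $Q_l$ count the points of $P$ and $Q$ in the layer $U_l\setminus U_{l-1}$, and let $n_l=P_l+Q_l$. Choose $i\in\{2,4,\dots,N-2\}$ minimizing $s=n_i+n_{i+1}$. Then
$$
\mu(U_i)\ge1+Y,\qquad\text{where}\quad Y=\sum_{1\le l\le i}P_l+\sum_{i<l\le N}Q_l.
$$

A pair $(a,b)$ with $a\in U_i$, $b\notin U_i$ and $|a-b|\le r$ has $b$ in layer $i+1$. Properties 1 and 2 therefore give $\tilde\mu(U_i)\le\frac12+Ks$. Also $|\mu(U_i)-\tilde\mu(U_i)|\le s$. Hence $Y<(K+1)s$.

On the other hand, (9) gives $n_l\le P_l+6(P_{l-1}+P_l+P_{l+1})$ for $2\le l<i$. It gives the same bound with $Q$ in place of $P$ for $i+1<l<N$. By the choice of $i$,
$$
(N/2-2)\,s\le\sum_{2\le l<N,\ l\ne i,i+1}n_l\le19Y<19(K+1)\,s.
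$$
This contradiction proves (3).

Finally, $\|\Delta\|_3\le\|\Delta\|_q$ for $q\le3$. Since there are at most $2n^2$ coordinates, $\|\Delta\|_3\lesssim n^{2/3-2/q}\|\Delta\|_q$ for $q\ge3$. ∎

*Proof of the upper bound in Theorem 4.* Since $\|\Delta\|_\infty\le1$, properties 3 and 4 give $\sum|J(a,b)|\,|a-b|^3\lesssim n^2$. For $1\le p\le3$, Hölder's inequality and property 3 then give
$$
\sum_{a,b}|J(a,b)|\,|a-b|^p\lesssim n^{(3-p)/2}\,(n^2)^{(p-1)/2}=n^{(p+1)/2}.
$$

Extend $W_p$ to measures of equal mass as the usual transport distance. By Birkhoff's theorem, this agrees with the earlier definition on counting measures. Let $\nu=\mu_P+\mu_Q$. By properties 1 and 2, sending mass $J(a,b)_+$ from each $a$ to each $b$ transports $\tilde\mu_P+K\nu$ to $\tilde\mu_Q+K\nu$. Removing the two tildes costs at most $2n^{1/p}$, so
$$
W_p(\mu_P+K\nu,\mu_Q+K\nu)\lesssim n^{(p+1)/(2p)}.
$$
Claim A1 in the Appendix removes the common mass $K\nu$, which proves the bound for $p\le3$. For $p\ge3$, we use $W_p(P,Q)\le W_3(P,Q)$. ∎

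## 4. Extremal barcodes and noisy coordinates

We now prove the lower bounds. The idea is to surround an excess of a single point by a wide empty channel. The phase turns once along the channel, slowly enough that no coordinate changes much.

### 4.1 Dashed grids

Let $M$ be a positive integer, and tile the plane by the *cells* $[0,M]^2+M\mathbb Z^2$. Take $M$-periodic sets
$$
\emptyset=A_0\subset A_1\subset\dots\subset A_M=\mathbb R,
$$
each with finitely many intervals per period, such that $|A_t\cap[0,M]|=t$. Their *discrepancy* is
$$
\mathcal D=\max_{t}\,\max_{0\le s\le M}\big||A_t\cap[0,s]|-ts/M\big|.
$$

Give every cell a label in $\{0,\dots,M\}$, with only finitely many labels nonzero. On the boundary of a cell labelled $t$, mark the points $(x,y)$ of the horizontal sides with $x\in A_t$, and those of the vertical sides with $-y\in A_t$. Orient the marked segments counterclockwise, and let $\gamma$ be their formal sum over all cells.

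On a side between labels $t\le t'$, cancellation leaves a copy of one period of $A_{t'}\setminus A_t$. We call its segments *dashes*. The signed measure $\partial\gamma$ has mass $+1$ at the head and $-1$ at the tail of each dash. By Claim A2 in the Appendix, the potential contributed by a cell vanishes outside the interior of that cell and is bounded by $4\mathcal D$. Hence
$$
\|\Lambda*\partial\gamma\|_\infty\le4\mathcal D.\tag{10}
$$

A *channel* is a sequence $(C_t)_{t\in\mathbb Z}$ of distinct cells in which $C_t$ has label $t$ for $1\le t\le M$ and label 0 otherwise. Consecutive cells must share a side, which we call a *gate*.

**Proposition 7.** *Let $M$ exceed a suitable absolute constant. Suppose that there are $k\ge1$ channels, no two sharing a cell, and that $\gamma$ has at most $n/3$ dashes. Then there are $\mathscr B,\mathscr B'\in\mathcal B^m_{\le n}$ with*
$$
\|T(\mathscr B)-T(\mathscr B')\|_\infty\lesssim1+\mathcal D,\qquad d_p(\mathscr B,\mathscr B')\gtrsim Mk^{1/p}\quad(1\le p\le\infty).
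$$

*Proof.* In every cell, join the point with local coordinates $(M/3,2M/3)$ to the midpoints of the four sides by *spokes*. The spokes leading to the gates of a channel form a simple curve that divides the plane into two parts. This curve stays at distance at least $M/3$ from all corners, from all sides other than its own gates, and from the other $k-1$ curves.

The gate between $C_M$ and $C_{M+1}$ is a single dash running from corner to corner. Each of the preceding $M$ gates carries dashes of total length 1, and the remaining gates carry none. We move these short dashes away from the spokes.

No spoke is parallel to $e_1$, $e_2$ or $e_3$. So for any point $w$ and any $0<\delta<1/3$, the set of $s\in[0,M]$ for which $w+se_i$ is within $2\delta M$ of a spoke has measure $\lesssim\delta M$. Fix an absolute $\delta$ for which this measure is less than $M/3$, and assume $M\ge1/\delta$.

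Let $I$ be one of the short dashes, and let $e',e''$ be the two vectors $e_i$ not parallel to it. By Fubini's theorem, there are $s',s''\in[0,M]$ such that all three segments in the formal sum
$$
(I+s'e')+(I+s''e'')-(I+s'e'+s''e'')
$$
stay at distance at least $\delta M$ from every spoke. Replace $I$ by this sum.

The replacement changes $\partial\gamma$ by a translate of $\pm\beta$ from Example 2. It therefore changes the potential by at most $|I|$, and only within distance $3M$ of the gate. Every point is that close to only boundedly many gates. After all replacements, (10) shows that the resulting measure $\mu$ has potential $\lesssim1+\mathcal D$. Its positive and negative parts are multisets $P$ and $Q$ of the same size, which is at most $n$.

Each curve is now crossed by exactly one segment, exactly once. So $P$ and $Q$ have different numbers of points on one side of it, and in any bijection some segment joining matched points meets the curve. All points of $P$ and $Q$ are at distance at least $\delta M$ from the curves. A matching segment that meets $l$ curves thus has length at least $l\delta M$. Hence $W_p(P,Q)\ge\delta Mk^{1/p}$.

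Finally, translate $P$ and $Q$ into the cone $0\le x\le m(y-x)$, so far from the diagonal that leaving a bar unmatched is never optimal. The resulting barcodes have $d_p\ge W_p(P,Q)/\sqrt2$. Padding does not change $\mu$, so Lemma 1 gives the bound on their coordinates. ∎

### 4.2 Proofs of the lower bounds

**A constant bound.** Take $n$ copies of a long bar $[1,1+d]$, and replace one of them by $[0,d]$. Only $E_{0n}$ changes, and it changes by 1, while every distance $d_p$ equals 1. Thus $\kappa_{p,q}(n)\ge1$. This settles Theorem 3 for $q\le3$, and both theorems for bounded $n$.

**One channel along a Hilbert curve.** Let $M=16^L$. Label a $4^L\times4^L$ square of cells by $1,\dots,M$ in the order of the Hilbert curve, from the lower left to the lower right corner. Extending horizontally at both ends gives a channel. For each $i\le L$, the square is divided into $16^i$ subsquares of *depth* $i$, each carrying $16^{L-i}$ consecutive labels.

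We define the sets $A_t$ by interleaving digits from both sides of the radix point:
$$
\tau(s)=\sum_{i=1}^L\Big(2\big(\lfloor s/8^{i-1}\rfloor\bmod8\big)+\big(\lfloor2^is\rfloor\bmod2\big)\Big)16^{L-i},\qquad A_t=\{s:\tau(s)<t\}.
$$
Prescribing the first $i$ hexadecimal digits of $\tau$ defines an interval of length $2^{-i}$, repeated with period $8^i$. Call this a set of depth $i$. It has density $16^{-i}$, has discrepancy at most $2^{-i}$, and has $M8^{-i}$ intervals in $[0,M)$. For $t<M$, the set $A_t$ is a disjoint union of at most 15 sets of each depth $i\ge1$. Therefore $\mathcal D\le15$.

We next count dashes. There are $6\cdot4^{L+i}$ sides whose two cells lie in a common square of depth $i$ but not of depth $i+1$. Their labels $t<t'$ satisfy $t'-t<16^{L-i}$. So $A_{t'}\setminus A_t$ is a union of at most 30 sets of each depth greater than $i$, and the side carries $\lesssim M8^{-i}$ dashes. Each of the $4^{L+1}$ outer sides carries $\lesssim M$ dashes. The total is
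$$
\lesssim\sum_{i\ge0}4^{L+i}M8^{-i}=2M^{3/2}.
$$

For large $n$, we may thus apply Proposition 7 with $k=1$ and $M\asymp n^{2/3}$. The resulting barcodes have $d_p\gtrsim n^{2/3}$ for all $p$, and $\|\Delta\|_q\lesssim n^{2/q}$ for all $q$. This completes the proof of Theorem 3, and of Theorem 4 for $p\ge3$.

**Many straight channels.** Let $M=2^L$, and label the cells of an $M\times M$ square of cells by their column numbers. The rows give $k=M$ channels. Let $A_t=\{\tau<t\}$, where $\tau(s)$ now reverses the $L$ binary digits of $\lfloor s\rfloor\bmod M$, as in the van der Corput sequence. Each $A_t$ is a disjoint union of at most $L$ periodically repeated unit intervals, so $\mathcal D\le L$.

An inner side carries at most one dash, and an outer side at most $M$. We may therefore take $M\asymp\sqrt n$. Proposition 7 gives $\kappa_{p,\infty}(n)\gtrsim M^{1+1/p}/L$, which is the claimed bound for $1<p<3$.

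**Disjoint hexagons.** Take $\lfloor n/3\rfloor$ distant translates of the pair in Example 2, placed in the cone far from the diagonal. Their potentials have disjoint supports, so $\|\Delta\|_\infty=1$, while $d_1\ge3\lfloor n/3\rfloor$. This settles $p=1$ and completes the proof of Theorem 4. ∎

### 4.3 Application: recovering a barcode from noisy coordinates

**Corollary 8.** *Suppose that the statistic of an unknown $\mathscr B\in\mathcal B^m_{\le n}$ is observed with an error of $\ell^q$ norm at most $\varepsilon$. The optimal worst-case bottleneck error of a reconstruction of $\mathscr B$ is $\asymp\varepsilon\,n^{\max\{0,\,2/3-2/q\}}$.*

*Proof.* Any barcode consistent with the observation is within $2\kappa_{\infty,q}(n)\varepsilon$ of $\mathscr B$. Conversely, scale a nearly extremal pair so that its statistics are $2\varepsilon$ apart. Their midpoint is a possible observation for both barcodes, so no rule can guarantee an error below $\kappa_{\infty,q}(n)\varepsilon$. Now apply Theorem 3. ∎

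## 5. Discussion

We have shown that closeness of tropical coordinates in $\ell^q$ controls the bottleneck distance, uniformly in the number of bars, exactly when $q\le3$. This range includes the Euclidean comparisons made by Monod et al. (2019). A cluster of small Euclidean diameter always consists of barcodes that are close to one another. We have not tried to optimize the absolute constants, and those given by the proofs are large.

Three questions remain. First, we do not know whether $W_p(P,Q)\lesssim\|T(P)-T(Q)\|_p$ for $1\le p\le3$. The case $p=2$ would make Kubo's constant $c_{n,2}$ bounded below independently of $n$, whereas (3) and $W_2\le\sqrt n\,W_\infty$ give $c_{n,2}\gtrsim n^{-1/2}$. Second, Theorem 4 leaves a logarithmic gap for $1<p<3$, which enters through the discrepancy of the van der Corput sequence. Third, our argument is planar, and it would be interesting to find the threshold that replaces 3 for multisets in $\mathbb R^r$.

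## Appendix

### A1. Mathematical supplement

The first claim is a discrete form of an argument of Peyre (2018).

**Claim A1.** *Let $\nu=\mu_P+\mu_Q$, $K>0$ and $1\le p\le3$. Then*
$$
W_p(\mu_P,\mu_Q)\le C_K\,W_p(\mu_P+K\nu,\mu_Q+K\nu),
$$
*where $C_K$ depends only on $K$.*

*Proof.* Let $W$ be the distance on the right, and let $\mu_s=(1-s)\mu_P+s\mu_Q$. For $0<s\le1/2$, put $a=s/(K+1)$ and $\xi=(1-s-aK)\mu_P\ge0$. Then
$$
\mu_s=a(\mu_Q+K\nu)+\xi,\qquad\mu_{s-a}=a(\mu_P+K\nu)+\xi.
$$
Hence $W_p(\mu_s,\mu_{s-a})\le a^{1/p}W\le s^{1/3}W$. Summing over $s=\frac12\big(\frac K{K+1}\big)^i$ for $i\ge0$ bounds $W_p(\mu_P,\mu_{1/2})$ by a multiple of $W$ depending only on $K$. The distance from $\mu_{1/2}$ to $\mu_Q$ is bounded symmetrically. ∎

**Claim A2.** *Let $\gamma_t$ be the marked boundary of the cell $[0,M]^2$ with label $t$. Then $\Lambda*\partial\gamma_t$ vanishes outside $(0,M)^2$ and is bounded by $4\mathcal D$ in absolute value.*

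*Proof.* Put $\psi(s)=|A_t\cap[0,s]|-ts/M$ on $[0,M]$, and $\psi=0$ elsewhere. The potential at $z$ is the integral over $\gamma_t$ of the differential of $w\mapsto\Lambda(z-w)$.

The linear term $-v$ of $\Lambda$ contributes nothing, since the two vertical sides cancel. We may also subtract $t/M$ times the integral over the whole boundary, which is zero. A rightward side at height $y_0$ then contributes $-\psi(u-(v-y_0)_+)$, and an upward side at abscissa $x_0$ contributes $\psi(M-v+(u-x_0)_+)$. The potential is therefore
$$
\psi\big(u-(v-M)_+\big)-\psi(u-v_+)+\psi\big(M-v+(u-M)_+\big)-\psi(M-v+u_+),
$$
which is bounded by $4\mathcal D$. It remains to check that it vanishes outside the open cell.

- If $v\le0$, the first two terms cancel and the last two vanish.
- If $u\le0$, the last two terms cancel and the first two vanish.
- If $u\ge M$ and $0\le v\le M$, the middle terms cancel and the outer terms vanish.
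- If $v\ge M$ and $0\le u\le M$, the outer terms cancel and the middle terms vanish.
- If $u,v\ge M$, the outer terms cancel and so do the middle terms. ∎

## References

Balan, R. and E. Tsoukanis (2023). G-invariant representations using coorbits: bi-Lipschitz properties. arXiv:2308.11784.

Brezis, H., J.-M. Coron, and E. H. Lieb (1986). Harmonic maps with defects. *Communications in Mathematical Physics* 107, 649–705.

Cahill, J., J. W. Iverson, D. G. Mixon, and D. Packer (2022). Group-invariant max filtering. arXiv:2205.14039.

Carlsson, G. and S. Kališnik (2016). Symmetric and $r$-symmetric tropical polynomials and rational functions. *Journal of Pure and Applied Algebra* 220, 3610–3627.

de Boor, C., K. Höllig, and S. Riemenschneider (1993). *Box Splines*. Springer.

Dym, N., M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

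Kališnik, S. (2019). Tropical coordinates on the space of persistence barcodes. *Foundations of Computational Mathematics* 19, 101–129.

Kubo, S. (2019). Basic $r$-symmetric tropical polynomials. *Journal of Pure and Applied Algebra* 223, 72–85.

Kubo, S. (2026). Stable complete coordinates for multisets of points via basic $r$-symmetric tropical polynomials. arXiv:2606.30184.

Laczkovich, M. (1992). Uniformly spread discrete sets in $\mathbb R^d$. *Journal of the London Mathematical Society* 46, 39–57.

Monod, A., S. Kališnik, J. Á. Patiño-Galindo, and L. Crawford (2019). Tropical sufficient statistics for persistent homology. *SIAM Journal on Applied Algebra and Geometry* 3, 337–371. arXiv:1709.02647.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations* 24, 1489–1501.

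Sodin, M. and B. Tsirelson (2010). Uniformly spread measures and vector fields. *Journal of Mathematical Sciences* 165, 491–497.
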